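# Exact Minimax Risk for Heterogeneous Treatment Effects on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou (2025) studies randomized experiments with endogenous and contextual peer effects and a treatment response in a reproducing kernel Hilbert space (RKHS). The main theorem there bounds the prediction risk by $O_p(n^{-r/(r+1)}\log^2 n)$, under identification conditions, a degree restriction and high-level conditions on the estimator. We remove all three kinds of condition and the logarithms. A non-iterative procedure has the same risk, to first order, as an oracle that knows the peer effect coefficients. This holds uniformly over all weighted undirected networks, including those on which the coefficients cannot be consistently estimated. It also holds over all directed networks when the endogenous effect is nonnegative. Errors may be heteroskedastic and need only four moments. A matching lower bound gives the exact asymptotic minimax risk, whose constant does not depend on the network. Under misspecification we improve the earlier rate by a power of $n$.

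**Keywords:** causal inference, minimax risk, peer effects, RKHS, social networks, weak identification.
**JEL classification:** C14, C21, C31.

## 1 Introduction

Participants in a field experiment talk to each other. When some farmers attend a session on weather insurance, as in Cai et al. (2015), their friends learn about the product too. To measure how a person's own response to treatment varies with her characteristics, one must separate it from what she receives through the network.

Three villages illustrate the difficulty. In the first, people live in isolated pairs, so there are no friends of friends to use as instruments. In the second, everyone knows everyone, so peer averages hardly vary. In the third, everyone follows one leader, whose shock never averages out. Standard theory excludes all three.

Zhou (2025) combines linear peer effects with a treatment response in an RKHS whose eigenvalues decay like $l^{-r}$. Theorem 4.1 of that paper states a prediction risk of $O_p(n^{-r/(r+1)}\log^2 n)$. It assumes identification through higher-order neighbors, a maximal degree of $o(\sqrt n)$, a well-conditioned design and i.i.d. sub-Gaussian errors. It also assumes several inequalities about the estimator itself (condition (4.2e) and Assumption 4.3 there).

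We work in the same model with a different estimator, and make three contributions.

1. We estimate the peer component of the outcomes with mean squared error $O(\log n/n)$, uniformly over networks and with no smoothness condition on the treatment response. Kernel ridge regression then has expected prediction risk $O(n^{-r/(r+1)})$ (Theorem 4.1).
2. We determine the minimax risk up to a factor $1+o(1)$. It equals the minimax risk of the experiment without interference (Theorem 4.2).
3. Under a source condition of order $\gamma<1$, we replace the rate $n^{-\gamma r/(r+1)}\log^\gamma n$ of Zhou (2025, Theorem 4.3) by $n^{-\gamma r/(\gamma r+1)}$ (Theorem 4.3).

Two observations drive the proofs. First, a known heteroskedasticity-robust moment is monotone for every data set, and its slope controls the prediction loss. Second, sorting people by centrality splits the network multiplier into a bounded operator and a strictly triangular matrix. Hubs enter only through the triangular part, where martingale methods apply.

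Section 2 presents the model and Section 3 the estimator. Section 4 states the main results. Section 5 allows homophily and non-random assignment, and Section 6 concludes. Proofs are in the Appendix.

### Related Literature

The linear peer effects model goes back to Manski (1993) and Bramoullé et al. (2009). Lee (2004), Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that estimators of its coefficients can be slow or inconsistent when neighborhoods are large. Pesaran and Yang (2021) and Lee et al. (2023) develop asymptotic theory for identified parametric models with dominant units.

Su and Jin (2010) and Sun et al. (2014) study semiparametric spatial autoregressions. The closest precedent for our oracle property is Sun et al. (2014, Theorems 3 and 7). There the function estimator has the same pointwise limit law whether the spatial coefficient converges at rate $\sqrt n$ or more slowly. That analysis requires bounded row and column sums, i.i.d. errors and a consistent estimator of the coefficient. We need bounded row sums but none of the other conditions.

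The moment we use is not new. It is the diagonal-corrected, self-instrumenting moment found, in closely related forms, in Liu and Yang (2015) and Pesaran and Yang (2021). It builds on the robust quadratic moments of Lin and Lee (2010). Hillier and Martellosio (2018) exploit single-peakedness of the homoskedastic Gaussian likelihood, a relative of our monotonicity property.

Our martingale lemma is the recursion of Lai and Wei (1982), and the centrality is that of Katz (1953). Without interference, the ridge rates are classical (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). The minimax constant, filter and prior are due to Pinsker (1980). Our contribution is that these benchmarks remain attainable uniformly over networks.

## 2 Methodology

We observe outcomes $Y_i$, covariates $X_i\in\mathcal X$ and treatments $Z_i\in\{0,1\}$ for $n\ge3$ individuals, together with a nonrandom $n\times n$ network matrix $G$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. Constants $C,c>0$ may change from line to line. They depend only on the fixed constants in the stated assumptions, and never on $n$ or $G$.

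### 2.1 Reproducing Kernel Hilbert Space

Let $\rho$ be the law of $X_i$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$. Let $K$ be a bounded measurable kernel with separable RKHS $\mathcal H_K$. Its integral operator $L_K$ on $L^2(\rho)$ has positive eigenvalues $s_1\ge s_2\ge\cdots$ and orthonormal eigenfunctions $\psi_l$. The functions $\phi_l=\sqrt{s_l}\,\psi_l$ are orthonormal in $\mathcal H_K$, and every function orthogonal to all of them vanishes $\rho$-almost everywhere. Define

$$\|g\|_n^2=\frac1n\sum_i Z_i\,g(X_i)^2,\qquad \mathbf K=\Big(\tfrac1n Z_iZ_jK(X_i,X_j)\Big)_{i,j\le n}.$$

The eigenvalues of $\mathbf K$ are $\hat s_1\ge\hat s_2\ge\cdots$. Finite eigenvalue sequences are padded with zeros.

### 2.2 Model of Interference

The outcomes satisfy

$$Y=\alpha^*\mathbf 1+\beta^*GY+\delta^*GZ+F^*Z+\epsilon=D\theta^*+F^*Z+\epsilon. \tag{1}$$

Here $F^*=\operatorname{diag}(f^*(X_i))$, $D=[\mathbf 1\ \ GY\ \ GZ]$ and $\theta^*=(\alpha^*,\beta^*,\delta^*)^\top$. Setting $\alpha^*=0$ gives model (3) of Zhou (2025). We call $D\theta^*$ the *peer component*.

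**Assumption 2.1 (Network).** $G$ has nonnegative entries, zero diagonal and row sums at most one. For a known $\bar\beta\in(0,1)$, one of the following holds.

(2.1a) There are $d_i>0$ with $d_iG_{ij}=d_jG_{ji}$ for all $i,j$, and $\beta^*\in\mathcal B:=[-\bar\beta,\bar\beta]$.

(2.1b) $\beta^*\in\mathcal B:=[0,\bar\beta]$.

**Remark 2.1.** Condition (2.1a) covers every undirected network with weights in $[0,1]$, normalized either by row sums or by numbers of neighbors. Condition (2.1b) covers every directed network. Isolated individuals are allowed.

The parameter space is $\Theta=\mathbb R\times\mathcal B\times\mathbb R$, or $\{0\}\times\mathcal B\times\mathbb R$ if there is no intercept. Put

$$A(b)=G(I-bG)^{-1},\qquad a_i(b)=A(b)_{ii},\qquad A=A(\beta^*).$$

The network enters our remainder terms through one number. With $\beta_1=(1+\bar\beta)/2$, define

$$\pi^\top=\mathbf 1^\top(I-\beta_1G)^{-1},\qquad \chi=\max_i\pi_i,\qquad \ell_G=1+\log\chi .$$

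The centralities satisfy $\pi_i\ge1$ and $\sum_i\pi_i\le n/(1-\beta_1)$. Hence **$\ell_G\le C\log n$ for every network.** Under (2.1a), every power of $G$ has column sums at most $d_{\max}/d_{\min}$, so also $\chi\le Cd_{\max}/d_{\min}$.

### 2.3 Identification

We impose no identification condition. Our targets are $f^*$ and the systematic part $D\theta^*+F^*Z$. For a procedure with residual vector $\hat\epsilon$, the *prediction risk* is

$$\mathcal R(\hat\epsilon)=\frac1n\,\mathbb E\|\hat\epsilon-\epsilon\|^2 .$$

**Remark 2.2.** Zhou (2025) states the risk after projecting residuals on instruments, and treats it as having the same order as the unprojected risk (Assumption 4.3 and Lemma D.4 there). We bound the unprojected risk directly and use none of that paper's lemmas. Corollary 4.1 covers prediction in a new experiment.

**Remark 2.3.** Assumption 2.1 does not make $\beta^*$ estimable. Take the complete graph, standard Gaussian errors, $f^*=0$ and $\alpha^*=\delta^*=0$. Then $Y\sim N(0,(I-\beta^*G)^{-2})$. The Kullback–Leibler divergence between any two values of $\beta^*$ is at most $C\operatorname{tr}G^2\le 2C$, so no consistent estimator exists.

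## 3 Estimation

### 3.1 A Monotone Moment

Given an orthogonal projection $P$, set $M=I-P$, $y=MY$, $w=MGY$ and $e(b)=y-bw$. Define

$$\Psi(b)=w^\top e(b)-\sum_i a_i(b)\,e_i(b)^2 . \tag{2}$$

The first term is the least squares score. The second corrects for reflection, since $\mathbb E[\epsilon_i(GY)_i]=a_i(\beta^*)\mathbb E\epsilon_i^2$.

**Proposition 3.1 (Monotonicity).** *Under Assumption 2.1, for all vectors $y,w$ and all $b\in\mathcal B$,*

$$-\Psi'(b)\ge\tfrac14(1-\bar\beta)\,\|w\|^2 .$$

Let $\tilde\beta$ be the smallest maximizer over $\mathcal B$ of the concave function $b\mapsto\int_0^b\Psi$. It is a root of $\Psi$ or an endpoint of $\mathcal B$, and bisection finds it. The next result is the core of the paper.

**Proposition 3.2 (Self-normalized error).** *Let Assumption 2.1 hold and let $Y=\beta^*GY+\mu+u$, where $\mu$ is any nonrandom vector. Suppose the $u_i$ are independent and centered, with $\mathbb Eu_i^2\ge1/\kappa$ and $\mathbb Eu_i^4\le\kappa$. If $P$ is nonrandom and has rank at most $k$, where $k\ge1$, then*

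$$\mathbb E\Big[(\tilde\beta-\beta^*)^2\Big(\|w\|^2+\frac{(\operatorname{tr}AG)^2}{n}\Big)\Big]\le C\big(k\,\ell_G+\|M\mu\|^2\big).$$

Thus $\tilde\beta$ may be far from $\beta^*$, but only when the difference has little effect on the fitted values.

### 3.2 Estimating Algorithm

A *learner* uses $(X,Z)$ to map a response vector $z\in\mathbb R^n$ to a function $\hat f[z]$. It is *nonexpansive* if $\|\hat f[z]-\hat f[z']\|_n^2\le\|z-z'\|^2/n$. Least squares with a convex penalty or constraint has this property, because its fitted values are given by a proximal map. The leading example is kernel ridge regression:

$$\hat f[z]=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_iZ_i\big(z_i-f(X_i)\big)^2+\lambda\|f\|_{\mathcal H}^2 . \tag{3}$$

Let $p$ be the treatment probability.

**Algorithm 1.**

1. Let $P$ project on the span of $\mathbf 1$, $Z$ and $GZ$. Compute $\tilde\beta$ from (2).
2. Compute $\tilde\tau=(Z-p\mathbf 1)^\top(Y-\tilde\beta GY)/\{np(1-p)\}$.
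3. Set $\tilde\Pi=Y-e(\tilde\beta)-\tilde\tau Z$. Let $\hat\theta$ be the minimum-norm minimizer of $\|\tilde\Pi-D\theta\|$ over $\Theta$.
4. Return $\hat f=\hat f[Y-D\hat\theta]$ and $\hat\epsilon=Y-D\hat\theta-\hat FZ$, where $\hat F=\operatorname{diag}(\hat f(X_i))$.

**Remark 3.1.** Step 2 estimates the average response $\tau^*=\mathbb Ef^*(X_i)$. The minimum in Step 3 exists because $D\Theta$ is a polyhedron. Steps 1–3 never use the covariates, so there is no alternation between the linear and nonparametric parts.

## 4 Theoretical Results

### 4.1 Prediction Risk Bound

**Assumption 4.1 (Sampling).**

(4.1a) The triples $(X_i,Z_i,\epsilon_i)$ are independent across $i$. We have $X_i\sim\rho$, and $Z_i\sim\text{Bernoulli}(p)$ independently of $X_i$, with $p\in(0,1)$ known.

(4.1b) $\mathbb E[\epsilon_i\mid X_i,Z_i]=0$, $\mathbb E[\epsilon_i^2\mid X_i,Z_i]\ge1/\kappa$ and $\mathbb E[\epsilon_i^4\mid X_i,Z_i]\le\kappa$.

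(4.1c) $\theta^*\in\Theta$, and $|\alpha^*|$, $|\delta^*|$ and $\mathbb Ef^*(X_i)^4$ are at most $\kappa$.

**Assumption 4.2 (Regularity).** $\sup_xK(x,x)\le\kappa_K$, and $s_l\le\kappa_Kl^{-r}$ for some $r>1$.

**Remark 4.1.** Zhou (2025) writes the decay condition for a rescaled covariance operator. We read it as the standard condition on $L_K$, which is the form used in Appendix C.3 of that paper.

The *oracle risk* of a learner is $\mathcal R^\circ=\mathbb E\|\hat f[F^*Z+\epsilon]-f^*\|_n^2$. It is the learner's risk when there is no interference, and it does not depend on $G$.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 4.1 hold.*

*(i) Algorithm 1 satisfies*

$$\frac1n\mathbb E\|D(\hat\theta-\theta^*)\|^2\le\frac{C\ell_G}{n}.$$

*For every nonexpansive learner with finite oracle risk,*

$$\Big|\sqrt{\mathcal R(\hat\epsilon)}-\sqrt{\mathcal R^\circ}\Big|\le C\sqrt{\ell_G/n}.$$

*(ii) Suppose also that Assumption 4.2 holds and $\|f^*\|_{\mathcal H}\le R$. With learner (3) and $\lambda=n^{-r/(r+1)}$,*

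$$\mathcal R(\hat\epsilon)+\mathbb E\|\hat f-f^*\|_\rho^2\le C\,n^{-r/(r+1)} .$$

These bounds hold for every $n$, with one constant for all networks. When the design is well conditioned, they also carry over to the coefficients and to new data.

**Corollary 4.1.** *In Theorem 4.1(ii), suppose $\chi=o(n)$ and $\mathbb E\|D\vartheta\|^2\ge cn\|\vartheta\|^2$ for all $\vartheta\in\Theta-\Theta$. Then $\|\hat\theta-\theta^*\|^2=O_p(\ell_G/n)$. Moreover, conditional on the data, the prediction risk of $(\hat\theta,\hat f)$ in an independent repetition of the experiment is $O_p(n^{-r/(r+1)})$.*

In the model without intercept, the second hypothesis follows from condition (4.2d) of Zhou (2025). With normalization by numbers of neighbors, the first holds whenever the maximal degree is $o(n)$.

### 4.2 Exact Minimax Risk

Suppose $l^rs_l\to s\in(0,\infty)$, and define

$$V_n=\big\{(r+1)\,p\,s\,R^2\big\}^{\frac1{r+1}}\left\{\frac{r\,\sigma^2}{(r+2)\,n}\right\}^{\frac r{r+1}},\qquad \nu=\frac{V_n}{(r+1)R^2}.$$

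The vectors $(Z_if(X_i))_{i\le n}$ with $\|f\|_{\mathcal H}\le R$ form the ellipsoid $\mathcal K=\{\sqrt n\,\mathbf K^{1/2}x:\|x\|\le R\}$. Let $\varphi(x)=(1-\sqrt{\nu/x})_+$, with $\varphi(0)=0$. *Pinsker's learner* projects $\varphi(\mathbf K)z$ onto $\mathcal K$ and returns the minimum-norm function with those fitted values. It is nonexpansive, and its output has RKHS norm at most $R$.

**Theorem 4.2.** *Suppose Assumptions 2.1, (4.1a) and 4.2 hold, with $l^rs_l\to s\in(0,\infty)$. Let the errors be i.i.d. $N(0,\sigma^2)$ and independent of $(X,Z)$. Take suprema over $\|f^*\|_{\mathcal H}\le R$ and over $\theta^*$ in any nonempty subset of $\{\theta\in\Theta:|\alpha|,|\delta|\le\kappa\}$. Take infima over all estimators. Then, uniformly in $G$,*

$$\inf_{\hat\epsilon}\sup\mathcal R(\hat\epsilon)=(1+o(1))\,V_n,\qquad \inf_{\hat f}\sup\mathbb E\|\hat f-f^*\|_\rho^2=(1+o(1))\,\frac{V_n}p .$$

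*Algorithm 1 with Pinsker's learner attains both values. Its upper bounds remain valid for all errors that satisfy (4.1b) and have conditional variance at most $\sigma^2$.*

The lower bound holds on each network separately. Neither the rate nor the constant can therefore be improved on any sequence of networks.

### 4.3 Misspecification: $f^*\notin\mathcal H_K$

**Assumption 4.3 (Source condition).** $f^*=L_K^{\gamma/2}h$ for some $\gamma\in(0,1)$ and $\|h\|_\rho\le R$.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 4.1–4.3 hold. With learner (3) and $\lambda=n^{-r/(\gamma r+1)}$,*

$$\mathcal R(\hat\epsilon)\le C\,n^{-\gamma r/(\gamma r+1)} .$$

*If $\gamma>1-1/r$, the same bound holds for $\mathbb E\|\hat f-f^*\|_\rho^2$.*

For example, $r=2$ and $\gamma=1/2$ give prediction risk $n^{-1/2}$. The corresponding bound in Zhou (2025) is $n^{-1/3}\log^{1/2}n$.

## 5 Extensions

### 5.1 Homophily and Non-Random Assignment

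Friends often have similar covariates, and treatments may be targeted using the network. Proposition 3.2 allows any mean vector, so it covers these cases. We also add an unknown baseline function:

$$Y=D\theta^*+\big(f_0^*(X_i)\big)_{i\le n}+F^*Z+\epsilon .$$

Let $\mathbf K_0=(K(X_i,X_j)/n)_{i,j\le n}$. Let $P$ project on the span of $\mathbf 1$, $GZ$ and the $\min(2J,n)$ leading eigenvectors of each of $\mathbf K$ and $\mathbf K_0$. Set $\hat\epsilon=e(\tilde\beta)$.

**Proposition 5.1.** *Let $(G,X,Z)$ have any joint law under which each $X_i\sim\rho$, Assumption 2.1 holds almost surely, and $\ell_G\le\bar\ell$ for a nonrandom $\bar\ell\le C\log n$. Given $(G,X,Z)$, let the errors be independent and satisfy the moment conditions in (4.1b). Suppose Assumption 4.2 holds and $\|f^*\|_{\mathcal H},\|f_0^*\|_{\mathcal H}\le R$. With $J=\lceil(n/\bar\ell)^{1/(r+1)}\rceil$,*

$$\mathcal R(\hat\epsilon)\le C(\bar\ell/n)^{r/(r+1)} .$$

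The rate is never worse than $(\log n/n)^{r/(r+1)}$, however the network, covariates and treatments depend on each other.

## 6 Conclusion

In model (1), interference has no first-order cost for predicting outcomes in the experiment or for estimating the treatment response. This is true on sparse, dense and hub-dominated networks, whether or not the peer effect coefficients can be estimated.

Our results do not cover directed networks with a negative endogenous effect, and the tuning parameters use the smoothness class. We also do not know whether the factor $\ell_G$ is needed in the remainder of Theorem 4.1 or in Proposition 5.1.

## Appendix A Proof of Propositions

### A.1 Proposition 3.1: Monotonicity

*Proof.* Since $A'(b)=A(b)^2$, individual $i$ contributes

$$q_i=w_i^2-2a_iw_ie_i+a_i'e_i^2,\qquad a_i'=[A(b)^2]_{ii},$$

to $-\Psi'(b)$. Here and below the argument $b$ is suppressed.

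Under (2.1a), a diagonal similarity makes $G$ symmetric, and its eigenvalues lie in $[-1,1]$. Hence there is a probability measure $m_i$ on $[-1,1]$ with $(G^j)_{ii}=\int x^j\,dm_i$ for all $j\ge0$. In particular $\int x\,dm_i=0$. Therefore

$$q_i=\int\Big(w_i-\frac{x\,e_i}{1-bx}\Big)^2dm_i=\int\frac{(w_i-xy_i)^2}{(1-bx)^2}\,dm_i\ge\frac14\int(w_i-xy_i)^2\,dm_i\ge\frac{w_i^2}4 .$$

Under (2.1b), $A(b)\ge G\ge0$ entrywise and $0\le a_i\le1/(1-\bar\beta)$. From $A(b)=G+bGA(b)$ and $G_{ii}=0$,

$$(1-\bar\beta)a_i^2\le a_i=b\sum_{j\ne i}G_{ij}A(b)_{ji}\le\sum_{j\ne i}A(b)_{ij}A(b)_{ji}=a_i'-a_i^2 .$$

So $a_i'\ge(2-\bar\beta)a_i^2$, which gives $2a_iw_ie_i\le w_i^2/(2-\bar\beta)+a_i'e_i^2$. Thus $q_i\ge(1-\bar\beta)w_i^2/2$. Summing over $i$ proves the claim in both cases. ∎

### A.2 Proposition 3.2: Self-Normalized Error

We need three lemmas. Throughout, $u$ is as in the proposition.

**Lemma A.1 (Quadratic forms).** *Let $\Gamma$ be a nonrandom matrix and $m$ a nonrandom vector.*

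*(i) If the pairs $(x_i,x_i')$ are independent across $i$, centered, and have bounded fourth moments, then $\operatorname{Var}(x^\top\Gamma x')\le C\|\Gamma\|_F^2$.*

*(ii) If $\|\Gamma\|_{op}\le C$, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le C$ such that*

$$c\|\Gamma\|_F^2-\xi\le\|m+\Gamma u\|^2\le C\big(\|m\|^2+\|\Gamma\|_F^2\big)+\xi .$$

*Proof.* For (i), the terms $\Gamma_{ii}x_ix_i'$ and $\Gamma_{ij}x_ix_j'+\Gamma_{ji}x_jx_i'$, $i<j$, are mutually uncorrelated. Sum their variances.

For (ii), let $Q=\|m+\Gamma u\|^2$. Its mean lies between constant multiples of $\|m\|^2+\|\Gamma\|_F^2$, and we may assume it is positive. By (i),

$$\operatorname{Var}Q\le C\big(\|\Gamma^\top m\|^2+\|\Gamma^\top\Gamma\|_F^2\big)\le C\,\mathbb EQ .$$

Take $\xi=(Q-\mathbb EQ)^2/(2\mathbb EQ)$. Then $\mathbb E\xi\le C$ and $|Q-\mathbb EQ|\le\mathbb EQ/2+\xi$. ∎

Assign individual $i$ to the level $\operatorname{lev}(i)=\lfloor\log_2\pi_i\rfloor$. There are at most $C\ell_G$ levels. Relabel individuals so that the level is nonincreasing in the index. Split $A=B+H$, where

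$$B_{ij}=A_{ij}\,\mathbb 1\{\operatorname{lev}(j)\le\operatorname{lev}(i)\}.$$

Then $H$ is strictly lower triangular.

**Lemma A.2 (Centrality decomposition).** *We have*

$$\|B\|_{op}\le C,\qquad \|A\|_{op}^2+\|H\|_{op}^2\le C\chi,\qquad \|A\|_F^2\le Cn,\qquad (\operatorname{tr}AG)^2\le Cn\|B\|_F^2 .$$

*Proof.* Entrywise, $|A|\le\sum_{j\ge1}\bar\beta^{j-1}G^j$. So the row sums of $|A|$ are at most $1/(1-\bar\beta)$, which bounds $\|A\|_F$. Since $\pi^\top=\mathbf 1^\top+\beta_1\pi^\top G$,

$$\pi^\top G\le\frac{\pi^\top}{\beta_1},\qquad \pi^\top|A|\le\frac{\pi^\top}{\beta_1-\bar\beta}. \tag{4}$$

As $\pi_i\ge1$, the column sums of $|A|$ are at most $C\chi$. If $B_{ij}\ne0$ then $\pi_j<2\pi_i$, so

$$\sum_i|B_{ij}|\le\frac2{\pi_j}\sum_i\pi_i|A_{ij}|\le C .$$

A squared operator norm is at most the largest absolute row sum times the largest absolute column sum. This proves the operator norm bounds.

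Finally, $0\le\operatorname{tr}AG\le2\operatorname{tr}A^2$. Under (2.1a), compare $x^2/(1-\beta^*x)$ with $x^2/(1-\beta^*x)^2$ at each eigenvalue $x$ of $G$. Under (2.1b), use $0\le G\le A$. For each pair $(i,j)$, at least one of $A_{ij}$ and $A_{ji}$ is retained in $B$. Hence

$$\operatorname{tr}A^2\le\sum_{i,j}|A_{ij}A_{ji}|\le2\|B\|_F\|A\|_F\le C\sqrt n\,\|B\|_F .\qquad∎$$

**Lemma A.3 (After Lai and Wei, 1982).** *Let each vector $x_i$ be a square-integrable function of $u_1,\dots,u_{i-1}$. Let $\Lambda$ be a nonrandom positive diagonal matrix. There is a random variable $T\ge0$ such that, simultaneously for all $\vartheta$,*

$$\Big(\sum_iu_i\,\vartheta^\top x_i\Big)^2\le T\Big(\vartheta^\top\Lambda\vartheta+\sum_i(\vartheta^\top x_i)^2\Big),\qquad \mathbb ET\le\sqrt\kappa\sum_j\log\Big(1+\frac{\mathbb E\sum_ix_{ij}^2}{\Lambda_{jj}}\Big).$$

*Proof.* Let $S_i=\sum_{j\le i}u_jx_j$, $\Lambda_i=\Lambda+\sum_{j\le i}x_jx_j^\top$ and $T_i=S_i^\top\Lambda_i^{-1}S_i$. The first inequality is Cauchy–Schwarz with $T=T_n$. Since $\Lambda_i\succeq\Lambda_{i-1}$,

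$$T_i\le T_{i-1}+2u_i\,x_i^\top\Lambda_i^{-1}S_{i-1}+u_i^2\,x_i^\top\Lambda_i^{-1}x_i .$$

The coefficient $x_i^\top\Lambda_i^{-1}S_{i-1}$ depends only on the past and is at most $\sqrt{T_{i-1}}$ in absolute value. By induction all terms are integrable, and the middle term has mean zero. Also,

$$x_i^\top\Lambda_i^{-1}x_i=1-\frac{\det\Lambda_{i-1}}{\det\Lambda_i}\le\log\frac{\det\Lambda_i}{\det\Lambda_{i-1}} .$$

Summing gives $\mathbb ET\le\sqrt\kappa\,\mathbb E\log(\det\Lambda_n/\det\Lambda)$. Hadamard's and Jensen's inequalities finish the proof. ∎

**Proof of Proposition 3.2.** Write $t=\beta^*-\tilde\beta$, so that $|t|\le2$. Let $v=A\mu+Hu$, so that $GY=v+Bu$. Let $A_0$ be the diagonal part of $A$, which is also the diagonal part of $B$. Define

$$\Phi=\|B\|_F^2+\frac{\|A\|_F^2}\chi,\qquad N^2=1+\|w\|^2+\Phi+\|Bu\|^2+\|A_0u\|^2+\frac{\|Hu\|^2}\chi .$$

*Step 1: Compare $N$ with $\|w\|$.* We show that there is $\Xi\ge0$ with

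$$N^2\le C\|w\|^2+\Xi,\qquad \mathbb E\Xi\le Ck\ell_G . \tag{5}$$

Fix a level $l$, and use the subscript $(l)$ for restriction to its rows. The restriction of $\operatorname{range}(P)$ to these rows has dimension at most $k$. Let $M_l$ project on its orthogonal complement. Then

$$\|w_{(l)}\|^2\ge\|M_lv_{(l)}+M_lB_{(l)}u\|^2 .$$

The vector $v_{(l)}$ involves only errors from levels above $l$, while $B_{(l)}u$ involves only the other errors. Condition on the former and apply Lemma A.1(ii). Since $\|M_lB_{(l)}\|_F^2\ge\|B_{(l)}\|_F^2-k\|B\|_{op}^2$, we obtain

$$\|w_{(l)}\|^2\ge c\|B_{(l)}\|_F^2-Ck-\xi_l,\qquad \mathbb E\xi_l\le C .$$

Summing over levels bounds $\|B\|_F^2$ in the form (5).

Next apply Lemma A.1(ii) with $\Gamma=MA/\sqrt\chi$. Since $\|MA\|_F^2\ge\|A\|_F^2-Ck\chi$,

$$\|w\|^2\ge\frac{\|MA\mu+MAu\|^2}\chi\ge c\,\frac{\|A\|_F^2}\chi-Ck-\xi .$$

So $\Phi$ is bounded in the form (5). Finally, apply the upper bound of Lemma A.1(ii) to $B$, $A_0$ and $H/\sqrt\chi$. Each remaining random term of $N^2$ is at most $C\Phi$ plus a variable with bounded mean. This proves (5).

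*Step 2: Bound the triangular part.* Let the columns of $U$ be an orthonormal basis of $\operatorname{range}(P)+\operatorname{span}(A\mu)$. This matrix is nonrandom and has at most $k+1$ columns. Since $Mv=Hu+(A\mu-Pv)$, there is a random vector $q$ with

$$Mv=Hu+Uq,\qquad \|q\|\le\|Mv\|+\|Hu\| .$$

Also $\|Mv\|\le\|w\|+\|Bu\|\le2N$. Because $H$ is strictly lower triangular, Lemma A.3 applies with

$$x_i=\big((Hu)_i,\,U_{i\cdot}\big)^\top,\qquad \Lambda=\chi^{-1}\operatorname{diag}\big(1+\|A\|_F^2,\,1,\dots,1\big).$$

For $\vartheta=(1,q^\top)^\top$ we have $\vartheta^\top x_i=(Mv)_i$ and $\vartheta^\top\Lambda\vartheta\le CN^2$. Hence

$$|u^\top Mv|\le CN\sqrt T,\qquad \mathbb ET\le C(k+2)\log(1+C\chi)\le Ck\ell_G . \tag{6}$$

*Step 3: Bound the moment at the truth.* We have $e(\beta^*)=u+\Delta$, where $\Delta=M\mu-Pu$. Orthogonality gives $\|\Delta\|^2=\|M\mu\|^2+\|Pu\|^2$, and $\mathbb E\|Pu\|^2\le Ck$. Expanding (2),

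$$\Psi(\beta^*)=u^\top Mv+u^\top(B-A_0)u+w^\top\Delta-(Pu)^\top Bu-2\Delta^\top A_0u-\Delta^\top A_0\Delta .$$

The second term is centered. By Lemma A.1(i), $T'=\{u^\top(B-A_0)u\}^2/(1+\Phi)$ has bounded mean, and the term is at most $N\sqrt{T'}$ in absolute value. The next three terms are together at most $4N\|\Delta\|$ in absolute value. The last is at most $C\|\Delta\|^2$. With $\Omega=T+T'+\|\Delta\|^2$ and (6),

$$|\Psi(\beta^*)|\le CN\sqrt\Omega+C\Omega,\qquad \mathbb E\Omega\le C\big(k\ell_G+\|M\mu\|^2\big).$$

*Step 4: Use monotonicity.* Optimality of $\tilde\beta$ gives $t\Psi(\tilde\beta)\le0$. By Proposition 3.1,

$$c\,t^2\|w\|^2\le t\{\Psi(\tilde\beta)-\Psi(\beta^*)\}\le|t|\,|\Psi(\beta^*)| .$$

Combining this with (5), Step 3 and $|t|\le2$ gives

$$t^2N^2\le C|t|N\sqrt\Omega+C\Omega+4\Xi .$$

Hence $t^2N^2\le C(\Omega+\Xi)$. Take expectations, and note that $\|w\|^2+(\operatorname{tr}AG)^2/n\le CN^2$ by Lemma A.2. ∎

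### A.3 Proposition 5.1: Homophily and Non-Random Assignment

*Proof.* By separability, almost surely $K(X_i,X_j)=\sum_l\phi_l(X_i)\phi_l(X_j)$ for all $i,j$. The first $J$ terms contribute a matrix of rank at most $J$ to $\mathbf K$. By Weyl's inequality, $\sum_{l>J}\hat s_l$ is at most the trace of the remainder. Thus, for every $J\ge1$,

$$\mathbb E\sum_{l>J}\hat s_l\le\mathbb E\sum_{l>J}\|\phi_l\|_n^2\le\sum_{l>J}s_l\le CJ^{1-r}. \tag{7}$$

This uses only the marginal law of each $X_i$. It follows that $\mathbb E\hat s_{2J}\le CJ^{-r}$. Since $F^*Z\in\mathcal K$, we have $\|MF^*Z\|^2\le nR^2\hat s_{2J}$. The same argument applies to $\mathbf K_0$ and $f_0^*$. Hence the vector $\mu=Y-\beta^*GY-\epsilon$ satisfies $\mathbb E\|M\mu\|^2\le CnJ^{-r}$.

Now $\hat\epsilon-\epsilon=M\mu-P\epsilon+(\beta^*-\tilde\beta)w$. Apply Proposition 3.2 conditionally on $(G,X,Z)$, with $k=4J+2$. This gives $\mathcal R(\hat\epsilon)\le C(J\bar\ell/n+J^{-r})$, and the choice of $J$ proves the claim. ∎

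## Appendix B Proof of Main Theorems

### B.1 The Oracle Inequality

**Proof of Theorem 4.1(i).**

*Step 1: Absorb the heterogeneity into the error.* Set

$$u_i=\epsilon_i+\{f^*(X_i)-\tau^*\}Z_i,\qquad \mu=\alpha^*\mathbf 1+\delta^*GZ+\tau^*Z .$$

Then $Y=\beta^*GY+\mu+u$ and $M\mu=0$. Given $Z$, the $u_i$ are independent and centered, with variances at least $1/\kappa$ and bounded fourth moments. Apply Proposition 3.2 conditionally on $Z$, with $k=3$. Writing $t=\beta^*-\tilde\beta$,

$$\mathbb E\big[t^2\|w\|^2\big]+\frac{(\operatorname{tr}AG)^2}n\,\mathbb Et^2\le C\ell_G,\qquad \mathbb E\|Pu\|^2\le C. \tag{8}$$

*Step 2: Estimate the average response.* Let $\zeta=Z-p\mathbf 1$. Then $\mu=m+(\delta^*G+\tau^*I)\zeta$, where $m$ is nonrandom with bounded entries. Since $GY=A(\mu+u)$,

$$np(1-p)\,\tilde\tau=\zeta^\top(\mu+u)+t\,\zeta^\top A(\mu+u).$$

The matrices $G$, $A$ and $AG$ have bounded absolute row sums, so their squared Frobenius norms are at most $Cn$. The vectors $m$ and $Am$ have bounded entries. By Lemma A.1(i), both $\zeta^\top(\mu+u)$ and $\zeta^\top A(\mu+u)$ have variance at most $Cn$.

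We have $\mathbb E\zeta_iu_i=0$, $\operatorname{tr}G=0$ and $\operatorname{tr}A=\beta^*\operatorname{tr}AG$. The two means are therefore

$$np(1-p)\tau^*\qquad\text{and}\qquad p(1-p)(\delta^*+\beta^*\tau^*)\operatorname{tr}AG .$$

Using $|t|\le2$ and (8),

$$n\,\mathbb E(\tilde\tau-\tau^*)^2\le C+C\,\frac{(\operatorname{tr}AG)^2}n\,\mathbb Et^2\le C\ell_G . \tag{9}$$

*Step 3: Recover the peer component.* Since $Y=D\theta^*+\tau^*Z+u$ and $e(\tilde\beta)=Mu+tw$,

$$\tilde\Pi-D\theta^*=Pu-tw+(\tau^*-\tilde\tau)Z .$$

Projection on the closed convex set $D\Theta$ cannot increase the distance to its element $D\theta^*$. So (8) and (9) give $\mathbb E\|D(\hat\theta-\theta^*)\|^2\le C\ell_G$.

Let $F^\circ$ be the diagonal matrix formed from the oracle fit $\hat f[Y-D\theta^*]$. Then

$$\epsilon-\hat\epsilon=(F^\circ-F^*)Z+(\hat F-F^\circ)Z+D(\hat\theta-\theta^*).$$

Nonexpansiveness gives $\|(\hat F-F^\circ)Z\|\le\|D(\hat\theta-\theta^*)\|$. Minkowski's inequality completes the proof. ∎

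### B.2 Risk Bounds for Kernel Ridge Regression

We use a standard comparison of empirical and population norms, and include its proof.

**Lemma B.1.** *Let (4.1a) and Assumption 4.2 hold. Put $\eta_n=(\log n)^{-1/4}$ and $\omega_n=C(\log^3n/n)^{1/2}$. On an event $\mathcal E$ determined by $(X,Z)$, with $\mathbb P(\mathcal E^c)\le Cn^{-4}$, every $g\in\mathcal H_K$ satisfies*

$$\big|\|g\|_n-\sqrt p\,\|g\|_\rho\big|\le\eta_n\sqrt p\,\|g\|_\rho+\omega_n\|g\|_{\mathcal H}.$$

*Proof.* Let $J=\lceil n^{5/(r-1)}\rceil$, and let $g_J$ be the projection of $g$ on the span of $\phi_1,\dots,\phi_J$. By (7) and Markov's inequality, $\sum_{l>J}\|\phi_l\|_n^2\le1/n$ except with probability $Cn^{-4}$. In that case both $\|g-g_J\|_n$ and $\|g-g_J\|_\rho$ are at most $Cn^{-1/2}\|g\|_{\mathcal H}$.

We now use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $W_i$ are independent centered symmetric $J\times J$ matrices with $\|W_i\|_{op}\le L$ and $\|\sum_i\mathbb EW_i^2\|_{op}\le V$, then

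$$\mathbb P\Big(\Big\|\sum_iW_i\Big\|_{op}\ge x\Big)\le2J\exp\Big(-\frac{x^2/2}{V+Lx/3}\Big).$$

Let $\lambda_0=\log^3n/n$ and $v_i=\big(Z_i\phi_l(X_i)/\sqrt{ps_l+\lambda_0}\big)_{l\le J}$. Then $\|v_i\|^2\le\kappa_K/\lambda_0$ and $\mathbb Ev_iv_i^\top\preceq I$. Take $W_i=(v_iv_i^\top-\mathbb Ev_iv_i^\top)/n$, $L=V=\kappa_K/(n\lambda_0)$ and $x=\eta_n^2$. Except with probability $2Je^{-c\log^2n}\le Cn^{-4}$, every $g$ satisfies

$$\big|\|g_J\|_n^2-p\|g_J\|_\rho^2\big|\le\eta_n^2\big(p\|g\|_\rho^2+\lambda_0\|g\|_{\mathcal H}^2\big).$$

The claim follows from $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. ∎

**Proof of Theorems 4.1(ii) and 4.3.** Set $\gamma=1$ for Theorem 4.1(ii). In both cases

$$\lambda^\gamma=\lambda^{-1/r}/n=n^{-\gamma r/(\gamma r+1)},\qquad \ell_G/n\le C\lambda^\gamma .$$

*Step 1: Approximation.* There is $f_\lambda\in\mathcal H_K$ with

$$\|f_\lambda-f^*\|_\rho^2+\lambda\|f_\lambda\|_{\mathcal H}^2\le R^2\lambda^\gamma .$$

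For $\gamma=1$, take $f_\lambda=f^*$. Otherwise take $f_\lambda=\sum_{s_l\ge\lambda}s_l^{\gamma/2}\langle h,\psi_l\rangle_\rho\,\psi_l$.

*Step 2: Prediction risk.* Learner (3) is linear in $z$. With $S=\mathbf K(\mathbf K+\lambda I)^{-1}$, the representer theorem gives

$$\|\hat f[z]\|_n^2+\lambda\|\hat f[z]\|_{\mathcal H}^2=z^\top Sz/n\le\|z\|^2/n. \tag{10}$$

Write $\hat f=\hat f[F^*Z]+\hat f[\epsilon]+\hat f[D(\theta^*-\hat\theta)]$. For the first term, comparing with $f_\lambda$ in (3) gives

$$\mathbb E\big[\|\hat f[F^*Z]-f^*\|_n^2+\lambda\|\hat f[F^*Z]\|_{\mathcal H}^2\big]\le R^2\lambda^\gamma .$$

For the second term, $\mathbb E[\epsilon^\top S\epsilon]\le C\,\mathbb E\operatorname{tr}S$. By (7) with $J=\lceil\lambda^{-1/r}\rceil$, this is at most $C(J+J^{1-r}/\lambda)\le C\lambda^{-1/r}$. For the third term, use (10) and Theorem 4.1(i). Altogether,

$$\mathbb E\big[\|\hat f-f^*\|_n^2+\lambda\|\hat f\|_{\mathcal H}^2\big]\le C\lambda^\gamma . \tag{11}$$

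Together with Theorem 4.1(i), this gives $\mathcal R(\hat\epsilon)\le C\lambda^\gamma$.

*Step 3: Population norm.* Suppose $\gamma>1-1/r$, so that $\lambda\ge1/n$ and $\omega_n^2\le C\lambda$. Let $g=\hat f-f_\lambda$. By Step 1 and (11), $\mathbb E[\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2]\le C\lambda^\gamma$.

The inequality $\|g\|_\rho^2\le\kappa_K\|g\|_{\mathcal H}^2$ handles bounded $n$, so assume $\eta_n\le1/2$. Lemma B.1 then gives $\mathbb E[\|g\|_\rho^2\,\mathbb 1_{\mathcal E}]\le C\lambda^\gamma$.

Since $0\in\Theta$, we have $\|D\hat\theta\|\le\|\tilde\Pi\|\le C(\|Y\|+\|GY\|)$. All entries of $Y$ and $GY$ have bounded fourth moments, by the row sum bounds and Minkowski's inequality. So (10) shows that $\lambda\|g\|_{\mathcal H}^2$ has bounded second moment. By Cauchy–Schwarz,

$$\mathbb E[\|g\|_\rho^2\,\mathbb 1_{\mathcal E^c}]\le C\lambda^{-1}n^{-2}\le C/n .$$

Adding the approximation error from Step 1 finishes the proof. ∎

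**Proof of Corollary 4.1.** In the notation of Section B.1, each column of $D$ has the form $m'+\Gamma_1\zeta+\Gamma_2u$, where $m'$ is nonrandom with bounded entries. The matrices $\Gamma_j$ have bounded absolute row sums, and by (4) their absolute column sums are at most $C\chi$. Hence $\|\Gamma_j\|_{op}^2\le C\chi$ and $\|\Gamma_j\|_F^2\le Cn$.

By Lemma A.1(i), each entry of $D^\top D/n$ has variance at most $C\chi/n=o(1)$. So with probability tending to one, $\|D\vartheta\|^2\ge cn\|\vartheta\|^2/2$ on $\Theta-\Theta$. Theorem 4.1(i) now gives the rate for $\hat\theta$.

The entries of $D$ have bounded second moments. The risk in an independent repetition is therefore at most $C\|\hat\theta-\theta^*\|^2+2\|\hat f-f^*\|_\rho^2$. Apply Theorem 4.1(ii). ∎

### B.3 Exact Minimax Risk

**Proof of Theorem 4.2.** Functions in the ball $\|f\|_{\mathcal H}\le R$ are uniformly bounded. After enlarging $\kappa$, Theorem 4.1(i) therefore holds uniformly over the parameter class. Its remainder $\ell_G/n$ is $o(V_n)$, uniformly in $G$. The rest of the proof adapts Pinsker's argument to our random design and does not involve $G$.

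*Step 1: Preliminaries.* Let $x_l=\sqrt{\nu/(ps_l)}$ and $J_n=(ps/\nu)^{1/r}$. The definitions give $\sigma^2J_n/n=(r+2)V_n/r$. We also have

$$\int_0^1(1-x^{r/2})\,dx=\frac r{r+2},\qquad \int_0^1(1-x^{r/2})^2\,dx=\frac{r^2}{(r+1)(r+2)} .$$

Since $l^rs_l\to s$, Riemann approximation yields

$$\frac{\sigma^2}n\sum_l(1-x_l)_+\sim V_n,\qquad \frac{\sigma^2}n\sum_l(1-x_l)_+^2\sim\frac{rV_n}{r+1},\qquad \frac{\sigma^2}n\sum_lx_l(1-x_l)_+\sim R^2\nu. \tag{12}$$

These relations are unchanged if all $x_l$ are multiplied by a common factor $1+o(1)$.

If $\hat f$ and $f^*$ both lie in the ball, then $g=\hat f-f^*$ is bounded. Lemma B.1 and Minkowski's inequality give

$$\Big|\sqrt{\mathbb E\|g\|_n^2}-\sqrt{p\,\mathbb E\|g\|_\rho^2}\Big|\le\eta_n\sqrt{p\,\mathbb E\|g\|_\rho^2}+C\omega_n,\qquad \omega_n^2=o(V_n). \tag{13}$$

*Step 2: Upper bounds.* We have $x(1-\varphi(x))^2\le\nu$ and $F^*Z\in\mathcal K$. Projection on $\mathcal K$ cannot increase the error. Given $(X,Z)$, the oracle risk of Pinsker's learner is therefore at most

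$$R^2\nu+\frac{\sigma^2}n\sum_l\varphi(\hat s_l)^2 .$$

This uses only that the errors are independent and centered, with conditional variances at most $\sigma^2$.

On $\mathcal E$, the min–max principle gives $\sqrt{\hat s_l}\le(1+\eta_n)\sqrt{ps_l}+\omega_n$. Since $\omega_n^2=o(\nu)$, we get $\hat s_l\le(1+o(1))ps_l$, uniformly over those $l$ with $\hat s_l>\nu$. By (12), the last display is at most

$$\frac{V_n}{r+1}+(1+o(1))\frac{rV_n}{r+1}=(1+o(1))V_n .$$

On $\mathcal E^c$ the oracle loss is bounded, so $\mathcal R^\circ\le(1+o(1))V_n$. Theorem 4.1(i) and nonexpansiveness give the same bound for $\mathcal R(\hat\epsilon)$ and for $\mathbb E\|\hat f-f^*\|_n^2$. Then (13) gives $\mathbb E\|\hat f-f^*\|_\rho^2\le(1+o(1))V_n/p$.

*Step 3: Lower bound for the function.* Fix an admissible $\theta^*$ and reveal it to the statistician. Since $I-\beta^*G$ is invertible, the data are equivalent to $(X,Z,F^*Z+\epsilon)$. The ball is closed and convex in $L^2(\rho)$, so by projection we may assume that $\hat f$ lies in it.

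Fix $\eta\in(0,1)$. Draw $f^*=\sum_{l:\,x_l<1}\vartheta_l\psi_l$, with independent coefficients

$$\vartheta_l\sim N(0,v_l),\qquad v_l=(1-\eta)\frac{\sigma^2}{np}\Big(\frac1{x_l}-1\Big).$$

Let $\boldsymbol\psi=(\psi_l)_{l:\,x_l<1}$. The posterior covariance of the coefficients is

$$\Big\{\operatorname{diag}(1/v_l)+\sigma^{-2}\sum_iZ_i\,\boldsymbol\psi(X_i)\boldsymbol\psi(X_i)^\top\Big\}^{-1}.$$

The trace of the inverse is convex on positive definite matrices. By Jensen's inequality and (12), the Bayes risk is at least

$$\sum_{l:\,x_l<1}\Big(\frac1{v_l}+\frac{np}{\sigma^2}\Big)^{-1}\ge(1-\eta)\frac{\sigma^2}{np}\sum_l(1-x_l)_+\sim(1-\eta)\frac{V_n}p .$$

Under the prior, $\|f^*\|_{\mathcal H}^2$ is a weighted sum of independent squared standard normals, with weights

$$\frac{v_l}{s_l}=(1-\eta)\frac{\sigma^2}{n\nu}\,x_l(1-x_l)\le Cn^{-1/(r+1)} .$$

By (12), the weights sum to $(1-\eta)R^2+o(1)$. A Chernoff bound gives $\mathbb P(\|f^*\|_{\mathcal H}>R)\le\exp(-c_\eta n^{1/(r+1)})$ for large $n$.

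The loss is at most $\kappa_K(R+\|f^*\|_{\mathcal H})^2$, which has bounded second moment. So draws outside the ball contribute $o(V_n)$ to the Bayes risk of $\hat f$. Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound $(1-o(1))V_n/p$.

*Step 4: Lower bound for prediction.* Keep $\theta^*$ fixed and let $\hat\epsilon$ be any estimator. Project $Y-D\theta^*-\hat\epsilon$ on $\mathcal K$, and let $\hat f$ be the minimum-norm function with those fitted values. Then $\hat f$ lies in the ball, and

$$\|\hat f-f^*\|_n^2\le\frac1n\|Y-D\theta^*-\hat\epsilon-F^*Z\|^2=\frac1n\|\hat\epsilon-\epsilon\|^2 .$$

Step 3 and (13) give $\sup\mathcal R(\hat\epsilon)\ge(1-o(1))V_n$. ∎
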